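# Dependent Dirichlet Processes Without Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependent Dirichlet processes produce discrete distributions, and so are usually convolved with a kernel before being fitted to continuous data. This article removes the kernel. It treats the single p process with Gaussian atoms, a real response, and covariates drawn from a density bounded above and below on a cube. Every realization of this prior is singular with respect to a true density. Nevertheless, with Matérn atoms, the average Kullback–Leibler risk of the predictive densities tends to zero, and the posterior is weakly consistent, at every conditional density with finite divergence from the base distribution. For Matérn smoothness below one, the rate is adaptively minimax, up to a logarithmic factor, over a scale of classes defined by relative entropy. With squared exponential atoms, and a true density with bounded ratio to the base density, the risk diverges for one covariate but tends to zero for two or more. The positive results rest on a thinning inequality for exchangeable laws, which replaces the usual prior mass condition and does not require a dominated model.

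Key Words: Density regression; Gaussian process; minimax rate; non-dominated model; posterior consistency; predictive density.

## 1 Introduction

Regression modelling often calls for a response distribution whose whole shape changes with a covariate. MacEachern (2000) met this need by replacing each atom of a Dirichlet process with a random curve. His single p model, in which the weights do not depend on the covariate, has become a standard tool (Quintana et al., 2022). The realized distributions are discrete, and in his regression example MacEachern adds a normal error whose variance is set by a bandwidth rule. He also observes, in his Theorem 5.1, that ties disappear when the covariate is continuous, because no curve is read twice at the same place. With Gaussian curves the process itself assigns a density to the data, and it can be fitted with neither a kernel nor a bandwidth. The subject of this paper is what it then learns.

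Existing theory does not answer this question. Barrientos, Jara and Quintana (2012) describe the support of the process. Pati, Dunson and Tokdar (2013) and Iturriaga, Sing Long and Jara (2022) prove consistency for kernel mixtures, and Norets and Pati (2017) obtain adaptive rates for mixtures with covariate dependent weights. These consistency and rate results follow Schwartz (1965) in requiring prior mass on Kullback–Leibler neighborhoods of the truth. Without a kernel, those neighborhoods have prior mass zero.

For non-dominated models, Camerlenghi et al. (2022) obtain Wasserstein rates when the posterior is a Lipschitz function of the data, but they do not treat density estimation. Nor can consistency be inherited from the ordinary Dirichlet process. Each curve is only partly observed, and partial observation can make a Dirichlet process inconsistent, as in Pruitt's example (Ghosh et al., 2006).

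We prove four properties of the process without a kernel. Risk means Kullback–Leibler predictive risk, averaged over the first $n$ predictions.

1. With Matérn atoms, the risk tends to zero whenever the first prediction has finite risk. The posterior of the conditional distributions is then weakly consistent.
2. With Matérn smoothness below one, the risk is minimax up to a logarithmic factor, simultaneously over a scale of classes with sub-Gaussian tails.
3. With an analytic stationary covariance on the line, the risk stays away from zero at every bounded density. In higher dimensions, every stationary covariance whose spectral density is bounded below near zero succeeds at densities with bounded ratio to the base density.
4. With the exponential covariance of MacEachern's example, and any truth in the most regular class of the scale, the risk is $n^{-2/5+o(1)}$ and the posterior has $n^{3/5+o(1)}$ clusters.

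We work with the divergence between the true and the prior laws of the sample, following Barron (1987, 1988). The new step is a general way to bound it. For a single observation, Kullback–Leibler divergence is at most a logarithmic multiple of squared Hellinger distance (Wong and Shen, 1995), but on $n$ observations that multiple can grow like $n$. We show that for exchangeable laws whose predictive densities are bounded below, a logarithmic multiple suffices, provided that the sample size is tripled. The proof couples sequentially, in the spirit of Marton (1996). Passing from a planted sample to a null sample is also the theme of the spread lemma (Mossel et al., 2022).

Section 2 sets out the model. Section 3 contains the general inequality and properties 1 and 3. Sections 4 and 5 treat properties 2 and 4. The longer proofs are in the appendices.

## 2 Notation and motivating ideas

Let $\mathcal X=[0,1]^d$, and let the covariate distribution $G$ have a density bounded away from zero and infinity. Let $Z$ be a centered Gaussian process on $\mathcal X$ with continuous paths, unit variance and covariance $K$. Its law $H$ is assumed to have full support in $C(\mathcal X)$, so its covariance matrices at distinct points are nonsingular. Fix a mass $M>0$.

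**Definition 2.1** *The single p model takes*
$$F_x=\sum_j p_j\delta_{\theta_j(x)},\qquad p_j=V_j\prod_{i<j}(1-V_i),$$
*with independent $V_j\sim\mathrm{Beta}(1,M)$ and $\theta_j\sim H$. Each observation $W_i=(X_i,Y_i)$ is produced by drawing $X_i\sim G$, independently selecting curve $j$ with probability $p_j$, and setting $Y_i=\theta_j(X_i)$.*

The selections partition $\{1,\ldots,n\}$ into clusters. The partition is $\pi$, its number of blocks is $|\pi|$, and the joint law of all these quantities is $\Pi$.

Densities and unlabelled integrals refer to $G\times$ Lebesgue measure. Thus a conditional density $f(y|x)$ is also a density for $W$, as is the standard normal density $\phi(y)$. Write $KL(f,g)=\int f\log(f/g)$ and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2\le KL(f,g)$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

By the Polya urn scheme, the data have marginal density
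$$m_n=\sum_\pi e_n(\pi)\prod_{B\in\pi}\phi_B(y_B),\qquad e_n(\pi)=\frac{M^{|\pi|}\prod_{B\in\pi}(|B|-1)!}{M(M+1)\cdots(M+n-1)},\tag{1}$$
where $\phi_B$ is the centered normal density with covariance $K_B=(K(x_i,x_j))_{i,j\in B}$. The predictive density $\hat f_n=m_{n+1}/m_n$ is the density of the posterior mean of $F_x$. The possibility of opening a new cluster gives
$$\hat f_n\ge \frac{M}{M+n}\,\phi.\tag{2}$$

Let $P_f$ be the law under which the data are i.i.d. from $f$ and the unobserved quantities are drawn from their posterior. Define
$$D_n(f)=KL(f^n,m_n),\qquad R_n(f)=\frac{D_n(f)}n=\frac1n\sum_{i=0}^{n-1}E_f\,KL(f,\hat f_i).$$
By convexity, $R_n(f)$ also bounds the risk of the estimator $n^{-1}\sum_{i<n}\hat f_i$. Since $KL(P_f,\Pi)=D_n(f)$, every event $E$ satisfies
$$P_f(E)\log\{1/\Pi(E)\}\le D_n(f)+\log2.\tag{3}$$
Under $\Pi$, the count $|\pi|$ is a sum of independent indicators with mean $O(\log n)$, so
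$$\Pi(|\pi|\ge k)\le (Ck^{-1}\log n)^k.\tag{4}$$

For a finite set $A$, put $v(x|A)=\mathrm{Var}(Z_x\mid Z_a,\ a\in A)$. Given $\pi$, a cluster with covariates $A$ contributes to the predictive a normal density with variance $v(x|A)$. Interpolation error therefore supplies a kernel, and the cluster sizes select its bandwidth. This mechanism is easy to study when the data really lie on a few curves, and hard to study when they are i.i.d. from $f$. Our strategy is to simulate data of the first kind and thin them into data of the second kind.

## 3 Theoretical Results

### 3.1 A thinning inequality

In this subsection the sample space is arbitrary, and $f$ and $\phi$ are any densities with respect to a $\sigma$-finite measure. Put $\psi(a,b)=a\log(a/b)-a+b\ge0$.

**Theorem 3.1** *Let $\gamma\ge2$ be an integer and $N=(\gamma+1)n$. Let $m_N$ be an exchangeable density whose marginals, with $m_0=1$, satisfy*
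$$m_{j+1}(w_1,\ldots,w_{j+1})\ge\alpha\,\phi(w_{j+1})\,m_j(w_1,\ldots,w_j),\qquad 0\le j<N,$$
*for some $\alpha\in(0,1]$. Let $W_1,\ldots,W_N$ have any joint law $\Lambda$, be adapted to a filtration $(\mathcal G_t)$, and have conditional densities $q_t$ given $\mathcal G_{t-1}$. Then*
$$KL(f^n,m_n)\le3+2KL(\Lambda,m_N)+\frac{6n}N\sum_{t=1}^NE\,\mathcal E(q_t),$$
*where*
$$\mathcal E(q)=\int\psi(f\wedge\gamma q,\,q)+\int(f-\gamma q)_+\log_+\frac{Nf}{\alpha\phi}.$$

Proof. Put $\rho=n/N$ and $\tau=\alpha/N$. We compare two ways of producing a list. In each, the action at time $t$ is to append $W_t$, to append a fresh point, or to do nothing.

In the reference scheme, $W\sim m_N$. Independently at each time, we append $W_t$ with probability $\rho(1-\tau)$ and a fresh draw from $\phi$ with probability $\rho\tau$. The length of the list is Binomial$(N,\rho)$. By exchangeability and the assumed lower bound, its density given length $j$ is
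$$\tilde m_j=\sum_{S\subset\{1,\ldots,j\}}\tau^{|S|}(1-\tau)^{j-|S|}m_{j-|S|}(w_{S^c})\prod_{i\in S}\phi(w_i)\le(1+\tau/\alpha)^jm_j\le e\,m_j.$$

In the designed scheme, $W\sim\Lambda$. Put $u_t=f\wedge\gamma q_t$, $z_t=u_t(W_t)/q_t(W_t)$ and $b_t=\int(f-u_t)$. Using independent randomization, we append $W_t$ with probability $\rho z_t$ and a fresh draw from $(f-u_t)/b_t$ with probability $\rho b_t$. These probabilities sum to at most $\rho(\gamma+1)=1$. Given the past, the point appended at time $t$ has subdensity $\rho u_t+\rho(f-u_t)=\rho f$. So the length is again Binomial$(N,\rho)$, and the entries are i.i.d. from $f$.

A binomial with integer mean $n$ has median $n$. Also $KL(f^j,m_j)$ is nondecreasing in $j$, and $\tilde m_j\le e\,m_j$. The divergence of the designed list from the reference list is therefore at least
$$\tfrac12\{KL(f^n,m_n)-1\}.$$
By data processing and the chain rule, it is at most $KL(\Lambda,m_N)$ plus the expected divergences of the actions given $\mathcal G_N$. Dropping the subscript $t$, the divergence of one action is
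$$\rho\,\psi(z,1-\tau)+\rho\int\psi(f-u,\tau\phi)+\psi(1-\rho z-\rho b,\,1-\rho).$$

Average over $W_t\sim q$, noting that $Ez=1-b$ and $E\psi(z,1)=\int\psi(u,q)$. Since $-\log(1-\tau)\le2\tau$, the first term contributes at most $\rho\{\int\psi(u,q)+\tau\}$. The second is at most $\rho[\int(f-u)\log_+\{f/(\tau\phi)\}+\tau]$. For the third, use $\psi(a,b)\le(a-b)^2/b$, and $(z-1)^2\le2\gamma\psi(z,1)$ on $[0,\gamma]$. Its contribution is at most
$$\frac{\rho^2\,\mathrm{Var}(z)}{1-\rho}\le\frac\rho\gamma E(z-1)^2\le2\rho\int\psi(u,q).$$
Each action thus costs at most $\rho\{3E\,\mathcal E(q_t)+2\tau\}$. Since $2N\rho\tau\le1$, the result follows. ∎

When $\gamma=2$, we have $\psi(f\wedge2q,q)\le6(\sqrt f-\sqrt q)^2$ and $(f-2q)_+\le2(\sqrt f-\sqrt q)^2$. Hence, for every $T\ge0$,
$$KL(f^n,m_n)\le3+2KL(\Lambda,m_{3n})+(12+4T)\sum_{t=1}^{3n}Eh^2(f,q_t)+6n\int f\Big(\log\frac{3nf}{\alpha\phi}-T\Big)_+.\tag{5}$$

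**Corollary 3.2** *Let $m_{3n}$ satisfy the assumptions of Theorem 3.1, and let $f\le L\phi$. With $\mathcal B_n=-2\log\int\sqrt{f^nm_n}$,*
$$\mathcal B_n\le KL(f^n,m_n)\le3+\{12+4\log(3nL/\alpha)\}\,\mathcal B_{3n}.$$

Proof. The first inequality is Jensen's. For the second, give $\Lambda$ a density proportional to $\sqrt{f^{3n}m_{3n}}$, so that $KL(\Lambda,m_{3n})+KL(\Lambda,f^{3n})=\mathcal B_{3n}$. For the natural filtration, $\sum_tEh^2(f,q_t)\le KL(\Lambda,f^{3n})$. Apply (5) with $T=\log(3nL/\alpha)$. ∎

The smallest total error in testing $f^n$ against $m_n$ lies between $\frac12e^{-\mathcal B_n}$ and $e^{-\mathcal B_n/2}$. Under the assumptions of the corollary, then, a prior accumulates a large predictive loss only if a moderately larger sample can reject it decisively. No assumption is made on individual realizations of the prior.

### 3.2 The single p model

By (2), Theorem 3.1 applies to (1) with $\alpha=M/(M+N)$. It remains to choose $\Lambda$.

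Let $Q$ be a law on $C(\mathcal X)$ with $KL(Q,H)<\infty$, and let $f_Q(\cdot|x)$ be the density of $\theta(x)$ under $Q$. Draw $k\le N$ independent curves from $Q$. Draw labels $J_t$ uniformly from $\{1,\ldots,k\}$, draw $X_t\sim G$, and set $Y_t=\theta_{J_t}(X_t)$. Let $\mathcal G_t$ record the labels and observations up to time $t$.

Put $A_{tj}=\{X_s:s<t,\ J_s=j\}$. Let $q_{tj}(\cdot|x)$ be the conditional density under $Q$ of $\theta_j(x)$, given its values on $A_{tj}$. Let $g_{tj}$ be the corresponding density under $H$, which is normal with variance $v(x|A_{tj})$. Then
$$q_t=\frac1k\sum_{j=1}^kq_{tj}.$$
Given the labels, the histories of different curves are independent. Given the labels and the covariates, they remain independent, and each $q_{tj}$ has mean $f_Q$.

**Lemma 3.3** *For this construction, with $C$ depending only on $M$,*
$$KL(\Lambda,m_N)\le k\,KL(Q,H)+Ck\log N,\qquad \sum_{t=1}^N\frac1k\sum_{j=1}^kE\,KL(q_{tj},g_{tj})\le k\,KL(Q,H).$$

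Proof. The second left side is the divergence between the laws of $(J_t,W_t)_{t\le N}$ under $Q$ and under $H$. Data processing bounds it by $k\,KL(Q,H)$.

Under $H$, the observations have a density of the form (1), with $e_N(\pi)$ replaced by at most $k^{|\pi|-N}1\{|\pi|\le k\}$. For $|\pi|\le k$, the multinomial theorem gives $\prod_B|B|!\ge N!\,k^{-N}$. Also $M\cdots(M+N-1)\le N!\,(eN)^M$. Thus
$$e_N(\pi)\ge(M/N)^{|\pi|}k^{-N}(eN)^{-M}.$$
The density under $H$ is therefore at most $N^{Ck}m_N$, and the first bound follows. ∎

The cost $k\log N$ is $o(n)$ only if each curve carries many more than $\log n$ points. The curves must remain somewhat unpredictable after that many observations.

**Definition 3.4** *The process $Z$ has subexponential interpolation error if, for every $a>0$,*
$$\sup_xP\{v(x|X_1,\ldots,X_r)<e^{-ar}\}\to0\quad\text{as }r\to\infty.$$
*It has polynomial interpolation error if this holds with $r^{-A}$ in place of $e^{-ar}$, for some $A>0$.*

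**Theorem 3.5** *Assume either that (a) $Z$ has subexponential interpolation error and $f/\phi$ is bounded, or that (b) $Z$ has polynomial interpolation error and $KL(f,\phi)<\infty$. Then $R_n(f)\to0$. Moreover, with $d_L$ the Levy distance and $F^f_x$ the true conditional distribution,*
$$\int d_L(F_x,F^f_x)\,G(dx)\to0\quad\text{in }P_f\text{-probability}.$$

Proof. See Appendix A.

The condition on $f$ in (b) is necessary for $R_n(f)\to0$, since $D_1(f)=KL(f,\phi)$. The next result shows that the exponential scale in Definition 3.4 is a real boundary.

**Theorem 3.6** *Assume that the eigenvalues of $K$ on $L^2(G)$ satisfy $\lambda_j\le Ce^{-aj}$ for some $a>0$. Then $\liminf R_n(f)\ge a/32$ for every bounded $f$.*

Proof. Put $k=an/(32\log n)$, and split (1) as $m'+m''$ according to whether $|\pi|\ge k$ or not. By Cauchy–Schwarz and (4),
$$\int\sqrt{f^nm'}\le e^{-an/64+o(n)}.$$
For a block of size $r$, we have $\int\sqrt{\phi_B}\,dy_B=(8\pi)^{r/4}(\det K_B)^{1/4}$, with $\pi$ here the usual constant. Mercer's expansion gives
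$$\int\det K_B\,dG^r=r!\sum_{j_1<\cdots<j_r}\lambda_{j_1}\cdots\lambda_{j_r}\le C^re^{-ar^2/4}.$$
If $|\pi|<k$, then $\sum_B|B|^2\ge n^2/k$. There are at most $n^n$ partitions. Subadditivity of the square root and Jensen's inequality now yield
$$\int\sqrt{f^nm''}\le n^nC^ne^{-an^2/(16k)}=C^nn^{-n}.$$
Finally, $D_n(f)\ge-2\log\int\sqrt{f^nm_n}$. ∎

### 3.3 Stationary covariances

Suppose that $K(x,x')=\int e^{i\omega\cdot(x-x')}s(\omega)\,d\omega$. The Matérn covariance of smoothness $\nu$ has $s(\omega)\asymp(1+|\omega|)^{-2\nu-d}$.

**Corollary 3.7** *Let $Z$ be stationary with continuous paths, and let $s$ be bounded below near the origin. Then $H$ has full support, and the following hold.*

1. *If $s(\omega)\ge c(1+|\omega|)^{-2\nu-d}$ for some $\nu>0$, then $Z$ has polynomial interpolation error, and*
$$v(x|A)\ge c\,\{1\wedge\mathrm{dist}(x,A)\}^{2\nu}.\tag{6}$$
2. *If $d\ge2$, then $Z$ has subexponential interpolation error.*
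3. *If $d=1$ and $\inf_\omega e^{b|\omega|}s(\omega)>0$ for every $b>0$, then $Z$ has subexponential interpolation error.*
4. *If $d=1$ and $\int e^{b|\omega|}s(\omega)\,d\omega<\infty$ for some $b>0$, then $\liminf R_n(f)>0$ for every bounded $f$. If the integral is finite for every $b$, then $R_n(f)\to\infty$.*

Proof. See Appendix A.

In particular, squared exponential atoms with one covariate give diverging risk even when the truth is the prior mean $\phi$. With two covariates, the risk at $\phi$ tends to zero.

## 4 Rates for Regression Modelling

Put $\kappa=\nu/d$, and consider densities with the envelope
$$f(y|x)\le Le^{-y^2/L}.\tag{7}$$

**Theorem 4.1** *Assume that $s(\omega)\ge c(1+|\omega|)^{-2\nu-d}$ with $0<\nu<d$, and that $f$ satisfies (7). For every $Q$, every $n\ge2$ and every $r\in[1,n]$,*
$$R_n(f)\le C\log n\left\{h^2(f,f_Q)+\frac{1+KL(Q,H)}r+\sqrt{\log n}\;\frac{r^{1+\kappa}}n\right\},$$
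*where $C$ depends only on $L$, $M$, $G$ and the spectral bound.*

Proof. Use the construction of Section 3.2 with $N=3n$ and $k=\lceil n/r\rceil$. By (7), taking $T=C\log n$ in (5) makes its last term bounded. In view of Lemma 3.3, it remains to bound $\sum_tEh^2(f_Q,q_t)$.

Fix $t$, and condition on the labels and covariates. Put $a_j(x)=k^{-1}v(x|A_{tj})^{-1/2}$. Write $q_t=S_1+S_2$, where
$$S_1=\frac1k\sum_j(q_{tj}\wedge2g_{tj})\,1\{a_j\le1\}.$$
The means $\mu_1,\mu_2$ of $S_1,S_2$ sum to $f_Q$. Independence and $g_{tj}\le ka_j$ give
$$\mathrm{Var}(S_1)\le\frac{2f_Q}k\sum_j(1\wedge a_j).$$
Comparing both $\sqrt{q_t}$ and $\sqrt{f_Q}$ with $\sqrt{S_1+\mu_2}$, we obtain
$$E(\sqrt{q_t}-\sqrt{f_Q})^2\le2E|S_2-\mu_2|+\frac{2\mathrm{Var}(S_1)}{f_Q}\le4\mu_2+\frac4k\sum_j(1\wedge a_j).$$
Furthermore,
$$\int S_2\le\frac1k\sum_j\Big\{2h^2(q_{tj},g_{tj})+\int(1\wedge a_j)\,dG\Big\}.$$

Integrate the pointwise bound over $|y|\le C\sqrt{\log n}$. The complement contributes at most twice its $f_Q$-probability, hence at most $4h^2(f,f_Q)+1/n$. Removing the conditioning,
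$$Eh^2(f_Q,q_t)\le4h^2(f,f_Q)+\frac1n+\frac Ck\sum_jE\Big\{KL(q_{tj},g_{tj})+\sqrt{\log n}\int(1\wedge a_j)\,dG\Big\}.$$
The chance that $A_{tj}$ comes within $\epsilon$ of $x$ is at most $Cr\epsilon^d$. By (6), $P\{a_j(x)>z\}\le Cr(kz)^{-1/\kappa}$. Since $\kappa<1$, it follows that $Ea_j(x)\le Cr^\kappa/k\le Cr^{1+\kappa}/n$. Sum over $t$ and use Lemma 3.3. ∎

Relative entropy plays the role here that the reproducing kernel Hilbert space (RKHS) norm plays in Gaussian process regression. This suggests the following classes.

**Definition 4.2** *For $0<\beta\le1$, the class $\mathcal F_\beta(L)$ consists of the densities that satisfy (7) and*
$$\inf_Q\{h^2(f,f_Q)+KL(Q,H)/r\}\le Lr^{-\beta}\quad\text{for all }r\ge1.$$

The class $\mathcal F_1(L)$ contains every $f_Q$ that satisfies (7) and has $KL(Q,H)\le L$. Smaller values of $\beta$ admit rougher densities. Concrete members are given in Section 5.

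**Theorem 4.3** *Assume that $s(\omega)\asymp(1+|\omega|)^{-2\nu-d}$ with $0<\nu<1$. For $0<\beta\le1$, $L\ge4$ and all large $n$,*
$$c\,n^{-\beta/(1+\kappa+\beta)}\le\inf_{\tilde f}\sup_{f\in\mathcal F_\beta(L)}E_fKL(f,\tilde f)\le\sup_{f\in\mathcal F_\beta(L)}R_n(f)\le C(\log n)^{3/2}\,n^{-\beta/(1+\kappa+\beta)},$$
*where the infimum is over all estimators based on $n$ observations.*

Proof. The last inequality is Theorem 4.1 with $r=n^{1/(1+\kappa+\beta)}$. The middle one follows by taking $\tilde f=n^{-1}\sum_{i<n}\hat f_i$. For the first, see Appendix B. ∎

The prior depends on none of $n$, $\beta$ and $L$.

## 5 The exponential covariance

MacEachern's regression example uses $d=1$ and $K(x,x')=e^{-|x-x'|/a}$, for which $\nu=1/2$. Let $Q$ be the law of a diffusion
$$d\theta=b(x,\theta)\,dx+\sqrt{2/a}\,dB_x.$$
By Girsanov's theorem, $KL(Q,H)$ is finite if the drift has at most linear growth and the initial law has finite divergence from $\phi$. The marginals then lie in $\mathcal F_1(L)$ for some $L$, provided that they have an envelope (7).

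For example, let $f$ be a finite normal mixture whose positive weights, means and positive variances are smooth in $x$. It solves the forward equation for the drift $b=(a^{-1}\partial_yf-\partial_xF^f)/f$, which is smooth and of linear growth, and so it lies in such a class. Marginals of diffusions are also the object of trajectory inference (Lavenant et al., 2024), where Yao et al. (2025) give rates for estimating them after convolution with Gaussian noise.

For this covariance, the exponent of Theorem 4.3 is exact at each member of $\mathcal F_1(L)$.

**Theorem 5.1** *Let $d=1$, let $K$ be exponential, and let $f\in\mathcal F_1(L)$. For all large $n$,*
$$c\,n^{-2/5}(\log n)^{-5}\le R_n(f)\le C\,n^{-2/5}(\log n)^{3/2}.$$
*Furthermore,*
$$P_f\{n^{3/5}(\log n)^{-6}\le|\pi|\le n^{3/5}\log n\}\to1.$$

Proof. The upper bound on $R_n$ follows from Theorem 4.1. With (3) and (4), it gives the upper bound on $|\pi|$.

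Put $k_0=n^{3/5}(\log n)^{-6}$. Appendix B constructs events $\mathcal A_n$, determined by the data, for which
$$P_f(\mathcal A_n)\to1,\qquad\Pi(\mathcal A_n,\ |\pi|\le k_0)\le\exp\{-cn^{3/5}(\log n)^2\}.\tag{8}$$
By (3), $P_f(|\pi|\le k_0)\to0$. By (4) and (8), $\Pi(\mathcal A_n)\le\exp(-ck_0\log n)$. Applying (3) to $\mathcal A_n$ gives $D_n(f)\ge ck_0\log n$. ∎

Informally, a cluster of average size holds $n^{2/5}$ points and interpolates them with error $n^{-1/5}$. This is the bandwidth that the posterior chooses.

## 6 Conclusions

The discreteness of a dependent Dirichlet process does not prevent it from estimating a density. With a continuous covariate, uncertainty about the curves between observations does the work of a kernel. For rough Matérn curves it does so at a nearly optimal rate over the classes of Section 4. For analytic curves on the line, too little uncertainty remains.

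The results have limits. They concern fixed hyperparameters, and they bound the risk averaged over sample sizes rather than the risk of the last predictive density. Theorem 3.6 shows failure under logarithmic loss, and does not decide whether the posterior is weakly consistent. Sharp rates for $\nu\ge1$ remain open. Theorem 3.1 uses only exchangeability and a lower bound such as (2), so it is available for other Dirichlet process models in which the atoms are partly observed and the data have a marginal density.

## 8 Appendix A

### 8.1 Proof of Theorem 3.5

*Part one. Approximation of $f$.* We show that for each $\delta>0$ there are $Q$ and $\eta>0$ with
$$\eta\le dQ/dH\le1/\eta,\qquad KL(f,f_Q)\le\delta.\tag{9}$$
Let $\mathcal C$ be the $L^1$ closure of the convex set $\{f_Q:dQ/dH\text{ bounded}\}$. Let $U_{a,b}(\cdot|x)$ be the uniform density on $[a(x)-b,a(x)+b]$, and first take $a$ continuous.

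Full support makes the RKHS of $Z$ dense in $C(\mathcal X)$, so it contains a function $u$ with $\|u-1\|_\infty<\epsilon$. Write $Z=\xi u+Z'$, with $\xi$ a nondegenerate normal variable independent of $Z'$. By full support and Fubini's theorem, there is a real $t$ for which $\|tu+Z'-a\|_\infty<\epsilon$ has positive probability. Condition $Z'$ on this event, and make $\xi$ uniform on $[t-b,t+b]$. The resulting law has bounded density with respect to $H$. Its marginals tend to $U_{a,b}$ in $L^1$ as $\epsilon\to0$, so $U_{a,b}\in\mathcal C$.

Approximation in $G$-measure extends this to measurable $a$. Averaging over the conditional quantile functions of $f$ shows that $\mathcal C$ contains the convolution in $y$ of $f$ with the uniform density on $[-b,b]$. Letting $b\to0$ gives $f\in\mathcal C$.

Now take $f_{Q_i}\to f$ almost everywhere, with each $dQ_i/dH$ bounded, and replace $Q_i$ by $(1-\epsilon)Q_i+\epsilon H$. The integrand of $KL(f,f_{Q_i})$ is then at most the integrable function $f\log_+\{f/(\epsilon\phi)\}$. By Fatou's lemma, $\limsup KL(f,f_{Q_i})\le-\log(1-\epsilon)$. This proves (9).

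*Part two. The risk.* Fix $\delta\in(0,1/6)$, and take $Q,\eta$ from (9). Then $\eta\phi\le f_Q\le\phi/\eta$ and $q_{tj}\le\eta^{-2}g_{tj}$. In case (a), fix $\gamma\ge2$ with $f\le\gamma\eta\phi/2$. In case (b), take $\gamma=1+\lceil n^{1/(2A+2)}\rceil$. Put
$$N=(\gamma+1)n,\qquad k=\lceil\delta n/\log n\rceil,\qquad r=\lfloor N/(\delta k)\rfloor.$$
Then $r\to\infty$ and $r=O(\gamma\log n)$. In both cases, Definition 3.4 gives $\sup_xP\{v(x|X_1,\ldots,X_r)<1/k\}\le\delta$ for large $n$.

Condition on the labels. At least $(1-\delta)k$ of the sets $A_{tj}$ have at most $r$ points. The terms $q_{tj}1\{v(x|A_{tj})\ge1/k\}$ are independent and bounded by $\eta^{-2}\sqrt k$. Their average has mean at least $(1-2\delta)f_Q$ and variance at most $\eta^{-2}k^{-1/2}f_Q$.

Put $f'=(1-3\delta)f_Q\ge\eta\phi/2$ and $E_t=\{w:q_t(w)<f'(w)\}$. Chebyshev's inequality gives $P(w\in E_t)\le C_{\delta,\eta}k^{-1/2}/\phi(y)$. Consequently, uniformly in $t$,
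$$E\int_{E_t}(f+f_Q)\le2C_{\delta,\eta}k^{-1/4}+\int_{\phi<k^{-1/4}}(f+f_Q)=o(1/\log n).\tag{10}$$
The last step uses the finite second moments of $f$ and $f_Q$, which follow from their finite divergence from $\phi$.

Off $E_t$, we have $\psi(f\wedge\gamma q_t,q_t)\le\psi(f,q_t)\le\psi(f,f')+q_t-f'$. On $E_t$, the left side is at most $f\log\gamma+q_t$. Therefore
$$\int\psi(f\wedge\gamma q_t,q_t)\le KL(f,f_Q)-\log(1-3\delta)+\int_{E_t}(f\log\gamma+f_Q).$$
By (10), its expectation is at most $7\delta+o(1)$.

Next,
$$(f-\gamma q_t)_+\le f1_{E_t}+f1\{f>\gamma\eta\phi/2\}.$$
The expected integral of this is $o(1/\log n)$, by (10) and, in case (b), the integrability of $f\log_+(f/\phi)$. Also
$$\log_+\{Nf/(\alpha\phi)\}\le C\log n+\{\log(f/\phi)-\log n\}_+.$$
So the second term of $\mathcal E(q_t)$ has expectation $o(1)$. Theorem 3.1 and Lemma 3.3 give $\limsup R_n(f)\le C\delta$, with $C$ depending only on $M$. Let $\delta\to0$.

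*Part three. The posterior.* Fix $\eta>0$ and a 1-Lipschitz function $g$ with $|g|\le1$. Put $a_F(x)=\int g\,dF_x$, $a_0(x)=\int g\,dF^f_x$ and $\epsilon_i=g(Y_i)-a_0(X_i)$. Define
$$S=\frac1n\sum_i\epsilon_i\{a_F(X_i)-a_0(X_i)\},\qquad\Delta=\int(a_F-a_0)^2\,dG.$$
Under $\Pi$, given $F$, the summands of $S$ are i.i.d. and bounded, with mean $\Delta$. Hence $\Pi(\Delta>S+\eta)\le e^{-cn}$.

Call a curve regular if it is within $\eta$, uniformly, of the RKHS ball $\mathcal U$ of radius $\eta\sqrt n$. By Borell's inequality, irregular curves have $H$-probability at most $e^{-cn}$ for large $n$. By Markov's inequality, their total weight exceeds $\eta$ with $\Pi$-probability at most $e^{-cn}/\eta$. Since $D_n(f)=o(n)$, (3) shows that both exceptional events have $P_f$-probability tending to zero.

Outside them, $a_F$ is within $3\eta$ of a convex combination of functions $g\circ u$ with $u\in\mathcal U$. Thus
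$$\Delta\le7\eta+\sup_{u\in\mathcal U}\Big|\frac1n\sum_i\epsilon_i\,g(u(X_i))\Big|+\Big|\frac1n\sum_i\epsilon_i\,a_0(X_i)\Big|.$$
Under $P_f$, the $\epsilon_i$ are centered given the covariates. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991) and $K(x,x)=1$ bound the expectation of the last two terms by $C(\eta+n^{-1/2})$, with $C$ absolute. As $\Delta\le4$, it follows that $E_f\Delta\to0$. Applying this to a countable convergence determining family of functions $g$ completes the proof. ∎

### 8.2 Proof of Corollary 3.7

A signed measure on $\mathcal X$ that annihilates $Z$ has an entire Fourier transform that vanishes near the origin, and so is zero. This gives full support.

For continuous $u\in L^2(\mathbb R^d)$, put $\|u\|_s^2=(2\pi)^{-2d}\int|\hat u|^2/s\,d\omega$. Fourier inversion and Cauchy–Schwarz give
$$\Big|\sum b_iu(x_i)\Big|^2\le\|u\|_s^2\,\mathrm{Var}\Big(\sum b_iZ_{x_i}\Big).\tag{11}$$
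In particular, $v(x|A)\ge u(x)^2/\|u\|_s^2$ whenever $u$ vanishes on $A$.

*Statement 1.* This is the standard argument for local nondeterminism (Pitt, 1978). A smooth bump of height one and radius $\epsilon\le1$ has $\|u\|_s^2\le C\epsilon^{-2\nu}$, which proves (6). The chance that one of $r$ covariates lies within $r^{-2/d}$ of $x$ is $O(1/r)$.

*Statement 2.* Fix a set $A$ of $r$ points. Since $d\ge2$, some polynomial $P$ of degree at most $l=\lceil2\sqrt r\rceil$ vanishes on $A$ and has $\sup_{\mathcal X}|P|=1$. By Markov's inequality for derivatives, its coefficients are at most $e^{Cl\log l}$. Choose $\epsilon\le1$ with $s$ bounded below on $[-\epsilon,\epsilon]^d$, and set
$$u(z)=P(z)\prod_{i=1}^d\mathrm{sinc}^{\,l+1}\Big(\frac{\epsilon z_i}{l+1}\Big),\qquad \mathrm{sinc}(t)=\frac{\sin t}{t}.$$
Its spectrum lies in $[-\epsilon,\epsilon]^d$, so $\|u\|_s\le C\|u\|_2\le e^{Cl\log l}$. On $\mathcal X$ we have $|u|\ge c|P|$.

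Brudnyi and Ganzburg (1973) show that $\sup_{\mathcal X}|P|\le(4d/|E|)^l\sup_E|P|$ for every $E\subset\mathcal X$ of Lebesgue measure $|E|>0$. Taking $E=\{|P|\le r^{-2l}\}$ gives, uniformly in $A$,
$$G\{z:v(z|A)<e^{-C\sqrt r\log r}\}\le Cr^{-2}.\tag{12}$$

Suppose now that $v(x|X_1,\ldots,X_r)<\zeta\le1/4$. As all variances equal one, some coefficient in the best linear predictor of $Z_x$ has absolute value at least $1/(2r)$. For the corresponding index $i$,
$$v(X_i\mid x,\ X_j,\ j\ne i)\le4r^2\zeta.$$
With $\zeta=e^{-ar}$, (12) and a union bound show that this has probability $O(1/r)$, uniformly in $x$.

*Statement 3.* By rejection sampling, $X_1,\ldots,X_r$ may be taken, with probability tending to one, to lie among $r'=\lceil Cr\rceil$ independent uniform points $U_i$ of $[0,2]$. Put
$$T(z)=\prod_{i\le r'}2\sin\{\pi(z-U_i)/2\},\qquad u(z)=T(z)\,\mathrm{sinc}(z).$$
The function $\log|2\sin(\pi z/2)|$ has period 2 and mean zero. So $\log|T(x)|=o_P(r)$, with a law that does not depend on $x$. Truncating the logarithm from below and applying the uniform law of large numbers gives $\log\sup|T|\le o_P(r)$.

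The spectrum of $u$ lies in $[-Cr,Cr]$, where $s\ge e^{-o(r)}$. Hence $v(x|X_1,\ldots,X_r)\ge e^{-o_P(r)}$, uniformly in $x$.

*Statement 4.* Split $[0,1]$ into $J$ equal intervals, and replace $Z$ on each by its Taylor polynomial of degree $r-1$. Since $\int\omega^{2r}s\,d\omega\le C_b(2r)!\,b^{-2r}$, the mean square error is at most $C_b\{2/(Jb)\}^{2r}$. The approximation lies in a space of dimension $Jr$, so this also bounds $\lambda_{Jr+1}$. Take $J>2/b$ and apply Theorem 3.6. If $b$ can be arbitrarily large, so can $a$. ∎

## 9 Appendix B

Both lower bounds use the following decomposition. Divide $\mathcal X$ into cells of side $\delta$. The *core* of a cell is the concentric cube of half the side. Let $\zeta_i$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in cell $i$ and equal to one on its core.

Disjoint supports give $\|\sum a_i\zeta_i\|_{H^j}^2\le C\delta^{d-2j}\sum a_i^2$ for Sobolev norms of integer order $j$. Hölder's inequality in the Fourier domain then gives $\|\sum a_i\zeta_i\|_s^2\le C\delta^{-2\nu}\sum a_i^2$. Take $\sigma=c_0\delta^\nu$ with $c_0$ small. By (11), $K-\sigma^2\sum\zeta_i\otimes\zeta_i$ is a covariance. We may therefore write
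$$Z=Z^0+\sigma\sum_i\xi_i\zeta_i,\tag{13}$$
where the $\xi_i$ are independent standard normal variables, independent of the Gaussian process $Z^0$.

### 9.1 The lower bound in Theorem 4.3

Use $r=\delta^{-d}\asymp n^{1/(1+\kappa+\beta)}$ cells, with centers $x_i$. Put $\epsilon^2=c_1r^{-\beta}$, with $c_1\le1$. For a large constant $A$, define
$$y_b=4A\sigma b,\qquad I_b=[y_b-\sigma,\,y_b+\sigma],\qquad1\le b\le b^*=\lfloor1/(4A\sigma)\rfloor.$$
For $\tau\in\{0,1\}^{r\times b^*}$, let $Q_\tau$ be the law obtained from (13) by adding $\epsilon\tau_{ib}$ to $\xi_i$ when $Z^0(x_i)\in I_b$. Write $f_\tau=f_{Q_\tau}$. Then $KL(Q_\tau,H)\le r\epsilon^2/2$. Only one $\xi_i$ affects a given $x$, so $KL(f_\tau,f_{\tau'})\le\epsilon^2/2$.

These densities belong to $\mathcal F_\beta(L)$. For $x$ in cell $i$,
$$f_\tau(y|x)/\phi(y)\le E(e^{|\xi_i|}\mid Z_x=y)\le2e^{1/2+|y|},$$
which gives (7) for $L\ge4$. In Definition 4.2, use $Q=H$ for arguments below $r$ and $Q=Q_\tau$ for the others.

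To separate them, let $\chi$ be 1-Lipschitz, supported in $[-2,2]$, and equal to the identity on $[-1,1]$. Put
$$g(x,y)=\sum_{i,b}(\tau_{ib}-\tau'_{ib})\,1\{x\in\text{core }i\}\,\chi\Big(\frac{y-y_b}{A\sigma}\Big).$$
This function is bounded by one and is $(A\sigma)^{-1}$-Lipschitz in $y$. Construct $\theta\sim Q_\tau$ and $\theta'\sim Q_{\tau'}$ from the same $Z^0$ and $\xi$.

At $x$ in core $i$, the two curves differ only if $Z^0(x_i)\in I_b$ with $\tau_{ib}\ne\tau'_{ib}$. In that case $g(x,\theta(x))-g(x,\theta'(x))$ is at least $-\epsilon/A$, and it equals $\epsilon/A$ if $|Z_x-y_b|\le(A-1)\sigma$.

Because $\nu<1$, the variance of $Z_x-Z^0(x_i)$ is at most $C\sigma^2$. Also $\mathrm{Var}\,Z^0(x_i)\ge1/2$ for large $n$. Given $Z^0(x_i)=z\in I_b$, the difference $Z_x-z$ therefore has mean and standard deviation $O(\sigma)$. For large $A$, the favorable case has conditional probability at least $3/4$.

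Each $I_b$ has probability at least $c\sigma$, and each core has $G$-measure at least $c/r$. If $\tau$ and $\tau'$ differ in at least $rb^*/8$ places, then
$$\|f_\tau-f_{\tau'}\|_1\ge\int g\,(f_\tau-f_{\tau'})\ge c\epsilon.$$
The Varshamov–Gilbert bound supplies $2^{rb^*/8}$ vectors that pairwise differ this much. Since $rb^*\asymp r^{1+\kappa}\asymp n\epsilon^2/c_1$, Fano's inequality (Tsybakov, 2009) applies when $c_1$ is small. Every estimator then has, at some $f_\tau$, an $L^1$ error of at least $c\epsilon$ with probability bounded away from zero. Pinsker's inequality completes the proof. ∎

### 9.2 Proof of (8)

Put $\ell=\log n$ and $t=\ell^4$. For each power of two $u\in[n/(4k_0),n]$, use cells of length $\delta=1/\lceil u/t\rceil$. Put $\Delta=A\sqrt\delta$, with $A>8c_0$ a large constant. Divide the response axis into bins of length $\Delta$ in two ways, with endpoints in $\Delta\mathbb Z$ or in $\Delta(\mathbb Z+\frac12)$. A *box* is a core times a bin. Put
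$$V=n\delta\Delta+\ell\le Cn^{2/5}\ell^{-3}.$$

For a box $b$, let $N_b$ be its number of observations. Let $T_b$ be the sum over them of $(Y_i-y_b)/\Delta$, where $y_b$ is the lower end of the bin. Let $\mathcal A_n$ be the event that $\max|Y_i|\le\ell$ and that, at every scale $u$, every box whose bin meets $[-\ell,\ell]$ satisfies
$$N_b\le C_1V,\qquad|T_b-E_fT_b|\le C_1\sqrt{V\ell}.\tag{14}$$
For large $C_1$, the envelope (7), Bernstein's inequality and a union bound give $P_f(\mathcal A_n)\to1$.

Now work under $\Pi$, given a partition with $|\pi|\le k_0$. The covariates are i.i.d. from $G$, and the blocks carry independent curves of the form (13). Half of the observations lie in blocks of size at least $n/(2k_0)$. So for some scale $u$ there are at least $cn/(u\ell)$ blocks with size in $[u,2u)$.

A *group* is a pair consisting of one of these blocks and one cell. Its points are those of the block that lie in the core. The number of groups is $\Gamma\ge cn/(t\ell)$. Call a group *good* if it has at least $c_2t$ points, its curve oscillates by at most $\Delta/4$ on the core, and its coefficient satisfies $|\xi|\le1$. Outside an event of probability $3e^{-c\Gamma}$, at least $\Gamma/2$ groups are good, for the following reasons.

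1. The number of points in any given $\lceil\Gamma/20\rceil$ groups is a sum of independent indicators with mean at least $ct\Gamma$. For small $c_2$, Chernoff's bound and a union over at most $2^\Gamma$ choices show that at most $\Gamma/20$ groups have too few points.
2. Each squared oscillation has mean at most $C\delta$. For $g$ in the RKHS, the squared oscillations over the cores sum to at most $\delta\int_0^1(g')^2dx$, hence to at most $C\delta$ times the squared RKHS norm. By Gaussian concentration, their sum over all groups is at most $C\delta\Gamma$ with probability at least $1-e^{-\Gamma}$. For large $A$, at most $\Gamma/20$ groups then oscillate too much.
3. By Hoeffding's inequality, at most $2\Gamma/5$ groups have $|\xi|>1$.

Condition on the covariates, the processes $Z^0$ and the indicators $1\{|\xi|\le1\}$. These determine the good groups, since $\xi$ shifts a curve rigidly on the core. As $\xi$ ranges over $[-1,1]$, the responses of a good group stay in an interval of length at most $\Delta/4+2\sigma<\Delta/2$. This interval lies in a single bin of one of the two divisions. Choose a division that serves at least $\Gamma/4$ good groups, call those groups *active*, and condition on all the other coefficients $\xi$.

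For that division, the counts $N_b$ are now fixed and the $T_b$ are independent. If box $b$ contains $r_b\ge1$ active groups, then $T_b$ is a constant plus a linear combination of truncated normal variables. Its law is log-concave with standard deviation at least $ct\sqrt{r_b}$, so its density is at most $C/(t\sqrt{r_b})$. Thus, for large $C_2$, the second requirement in (14) has probability at most $1/2$ whenever
$$r_b\ge r_0=C_2V\ell/t^2.$$
Call such boxes *rich*. We may assume that every box with an active group meets $[-\ell,\ell]$ and has $N_b\le C_1V$, since otherwise $\mathcal A_n$ is impossible.

If $r_0\le1$, every active group is in a rich box. If $r_0>1$, then $V>\ell^7/C_2$, so $V\le2n\delta\Delta$ for large $n$. There are at most $C\ell/(\delta\Delta)$ relevant boxes, and those that are not rich contain at most
$$\frac{C\ell}{\delta\Delta}\,r_0\le\frac{Cn\ell^2}{t^2}\le\frac\Gamma8$$
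active groups. In either case the rich boxes contain at least $\Gamma/8$ active groups. Each contains at most $CV/t$ of them, so the number of rich boxes is at least
$$\frac{c\,\Gamma t}V\ge\frac{cn}{\ell V}\ge cn^{3/5}\ell^2.$$
By independence, the conditional probability of $\mathcal A_n$ is at most $\exp(-cn^{3/5}\ell^2)$. Adding $3e^{-c\Gamma}$ and averaging over partitions proves (8). ∎
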